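# Order Barriers for Convex Discretizations of Binary Image Denoising and Segmentation Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the convex formulation of planar binary denoising and two-phase segmentation can be discretized by applying the same convex, one-homogeneous, uniformly Lipschitz formula at every pixel. With periodic boundary conditions and a sufficiently large fidelity parameter, the best worst-case error in the minimal energy is of order $h^{(2k-2)/(2k-1)}$, where $h$ is the pixel size and $k$ is an integer determined by the stencil. First order remains impossible if each pixel carries a bounded number of auxiliary variables controlled by the energy.

## 1 Introduction

Denoising a shape and splitting an image into two regions both amount to minimizing the perimeter of a set plus a bulk term. Chan, Esedoglu and Nikolova [9] showed that, once the two gray levels are fixed, a global minimizer can be found by solving a convex total variation problem and thresholding its solution.

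Their theorems concern the continuum. In a computation, the total variation is replaced by a sum over pixels of a convex function of nearby values. The function used in [9] is the length of the forward difference gradient, and many alternatives have been proposed since. One would like to know how much of the guarantee of global optimality survives on the grid, and how much a better formula could recover. Rounding an edge to the grid costs $O(h)$ in the bulk term, so first order accuracy is the natural target.

In this paper we show that this target cannot be reached, and we find the exact limit for each stencil. We work on the periodic unit square, with a formula that is the same at all pixels, convex, positively one-homogeneous, and Lipschitz uniformly in $h$. Its error is the largest difference between the discrete and the true minimal energy over all black and white pixel images. The lower bounds require the fidelity parameter to exceed a constant that does not depend on $h$.

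Let $k$ be the least degree of polynomials whose graphs, in suitably rotated coordinates, fit the points of the stencil arbitrarily well. If the stencil generates the pixel lattice, the best possible order is

$$\alpha=\frac{2k-2}{2k-1}. \tag{1}$$

| Stencil | $k$ | Best order |
|---|---|---|
| three points (forward differences) | $2$ | $2/3$ |
| five-point cross, or $2\times2$ square | $3$ | $4/5$ |
| $3\times 3$ square | $5$ | $8/9$ |
| $R\times R$ square, $R\ge2$ | $2R-1$ | $(4R-4)/(4R-3)$ |

In Section 3 we construct a scheme of order (1) on any stencil. For three points it is the unregularized discretization of [9]. In Section 4 we prove that no scheme on the same stencil does better.

In Section 5 we allow auxiliary variables whose size is controlled by the energy, and show that the order is still less than one. In particular, the worst-case order is at most $2/3$ for the Raviart–Thomas total variation, and at most $4/5$ for Condat's.

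## 2 Previous Work

The closest earlier result is due to Caillaud and Chambolle [3]. For the Rudin–Osher–Fatemi (ROF) model with forward differences, they found an energy error of order $h^{2/3}$ on a straight diagonal edge. They also proved an $O(h)$ estimate for the Raviart–Thomas discretization when the dual problem has a Lipschitz solution. A similar conditional estimate holds for Crouzeix–Raviart elements [7]. Lipschitz dual solutions need not exist, however [1]. The estimates of Wang and Lucier [14] need no such hypothesis, but give at best $O(h^{1/2})$ for the ROF energy. Other discretizations are designed in [6, 10], and learned from examples in [8].

Those papers analyze or design particular schemes, whereas we bound all schemes of a given size at once. In this respect our question resembles the order barriers for the advection equation [12]. One general obstruction is already known for perimeters: translation invariant or periodic finite range cut energies have anisotropic limits [4, 5]. It relies on a discrete coarea formula, which the schemes just mentioned do not satisfy and which we do not assume.

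Several of our tools are borrowed. Comparison of the two problems by mollification is used in [14]. Crofton's formula was used to design discrete perimeters in [2]. Bounding perimeters from below by vector fields is the duality of Strang [13]. The filters in our example for square stencils are matched pairs of interpolation and differentiation filters, as in [11].

## 3 The Binary Model on a Grid

Let $D=\mathbf R^2/\mathbf Z^2$. For a measurable function $g$ with $|g|\le\lambda$, put

$$E(u)=\int_D|\nabla u|+\int_D gu\,dx,\qquad m(g)=\min_{0\le u\le1}E(u).$$

Up to an additive constant, denoising the binary image $\mathbf 1_\Omega$ corresponds to $g_\Omega=\lambda(1-2\cdot\mathbf 1_\Omega)$. Segmenting an image $f$ with gray levels $c_1,c_2$, all with values in $[0,1]$, corresponds to $g=\lambda\{(c_1-f)^2-(c_2-f)^2\}$. As in [9], the coarea formula gives

$$E(u)=\int_0^1E(\mathbf 1_{\{u>\mu\}})\,d\mu, \tag{2}$$

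so the minimum is attained by a set.

**Schemes.** Divide $D$ into pixels of side $h=1/n$, indexed by $(\mathbf Z/n\mathbf Z)^2$. A *stencil* is a finite set $S\subset\mathbf Z^2$ that contains $0$ and generates $\mathbf Z^2$. Each pixel carries a value $X=(u,v)$, where $v\in\mathbf R^d$ lists $d\ge0$ auxiliary variables. A scalar function $u$ is identified with $(u,0)$.

The *pattern* of $X$ at $x$ is $X[x]=(X(x+s))_{s\in S}$. We identify patterns that differ by a constant added to $u$, and fix a Euclidean norm $\|\cdot\|$ on the resulting space.

A *scheme of type $(S,d,W)$* is a convex, positively one-homogeneous function $j$ of the pattern $P=(u(s),v(s))_{s\in S}$ such that

$$W^{-1}|v(0)|\le j(P)\le W\|P\|. \tag{3}$$

Thus $j$ is subadditive and $W$-Lipschitz. It may depend on $h$ and $\lambda$. We call it *plain* if $d=0$, in which case the first inequality just says $j\ge0$. For functions $u$ that are constant on pixels, define

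$$J(u)=\inf_v\ h\sum_xj(X[x]),\qquad m_h(g)=\min_{0\le u\le1}\Big\{J(u)+\int_Dgu\,dx\Big\}.$$

The error of the scheme is

$$\operatorname{err}(j)=\max\big\{|m_h(g_\Omega)-m(g_\Omega)|:\ \Omega\text{ a union of pixels}\big\}.$$

Forward differences and the upwind formula of [6] are plain schemes.

**The degree of a stencil.** For an angle $\theta$, write

$$\nu=(\cos\theta,\sin\theta),\quad\tau=(-\sin\theta,\cos\theta),\quad \ell_\theta(s)=\nu\cdot s,\quad t_\theta(s)=\tau\cdot s.$$

The *degree* of $S$ is the least integer $k$ such that

$$\inf_\theta\ \inf_{\deg\pi\le k}\ \max_{s\in S}\big|\tau\cdot s-\pi(\nu\cdot s)\big|=0, \tag{4}$$

where $\pi$ ranges over real polynomials.

Call $\theta$ *generic* if the numbers $\nu\cdot s$ are distinct. This excludes finitely many directions. Interpolation at a generic angle gives $k\le|S|-1$. Since $S$ is not collinear, $k\ge2$.

**Example:** A three-point stencil therefore has degree $2$.

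To prove that $k>i$, it suffices to find linear forms, bounded uniformly in $\theta$, that equal $1$ on $t_\theta$ and vanish on $1,\ell_\theta,\dots,\ell_\theta^i$. For the cross $\{0,\pm e_1,\pm e_2\}$, the central difference approximation of $\partial_\tau$ does this with $i=2$. At a generic angle an odd cubic passes through the five points, so $k=3$.

Now let $S=\{0,\dots,R-1\}^2$. Choose $\pi$ of degree at most $2R-1$ with $\pi(i)=0$ and $\pi'(i)=1$ for $0\le i<R$. Then $\pi(s_1+bs_2)/b\to s_2$ as $b\to0$, so $k\le2R-1$.

Conversely, the divided difference with double nodes $0,\dots,R-1$ vanishes on polynomials $F$ of degree at most $2R-2$. This is an identity
$$\sum_i p_iF(i)=\sum_i q_iF'(i),$$
in which $q_i$ is proportional to $\prod_{l\ne i}(i-l)^{-2}$. Normalize it so that $\sum q_i=1$. On bivariate polynomials of degree at most $2R-2$, the filter $\tau_1\,p\otimes q+\tau_2\,q\otimes p$ returns the $q\otimes q$ average of $\partial_\tau F$. Hence $k=2R-1$.

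**Proposition 1** *Let $i\le|S|-1$. For generic $\theta$, let $r_i(\theta)\in\mathbf R^S$ be the component of $t_\theta$ orthogonal to $1,\ell_\theta,\dots,\ell_\theta^i$. Then $r_i$ extends analytically to all $\theta$. Moreover, $r_k$ has a zero and $r_{k-1}$ has none.*

**Proof:** The function $r_i$ is rational in $\cos\theta,\sin\theta$ and bounded, so its singularities are removable. The orthogonality relations and the identity $r_i\cdot t_\theta=|r_i|^2$ persist by continuity. It follows that $|r_i(\theta)|$ is at most the distance from $t_\theta$ to the span of $1,\dots,\ell_\theta^i$, with equality at generic angles. The infimum of that distance is therefore zero exactly when $r_i$ has a zero. □

**The Proposed Scheme:** For a plain pattern $P$, let
$$D_\theta P=\frac{r_{k-1}(\theta)\cdot P}{|r_{k-1}(\theta)|^{2}}.$$
This depends analytically on $\theta$, and

$$D_\theta t_\theta=1,\qquad D_\theta\,\ell_\theta^{\,i}=0\quad(0\le i<k). \tag{5}$$

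Let $\mathrm{Aff}$ be the space of patterns of affine functions. With a large constant $B$ depending on $S$, set

$$j(P)=\max\big\{j_0(P),\ B\operatorname{dist}(P,\mathrm{Aff})\big\},\qquad j_0(P)=\frac14\int_0^{2\pi}|D_\theta P|\,d\theta. \tag{6}$$

On an affine pattern, $j$ is the length of the gradient. Consequently $j$ is a norm on patterns. For $S=\{0,e_1,e_2\}$ every pattern is affine, and $j$ is the forward difference formula.

In all the proofs below we use *pixel units*. The domain is the torus of side $n$, pixels are unit squares centered at lattice points, and energies are multiplied by $n$. The factor $h$ then disappears from $J$, and the bound on the data term becomes $\Lambda=\lambda/n$. We write $\square$ for the characteristic function of the pixel centered at $0$.

For $\delta\ge1$, let $G(x)=c\,\delta^{-2}\exp\big(-\sqrt{1+|x/\delta|^2}\big)$, normalized to have integral $1$ on $\mathbf R^2$.

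**Proposition 2** *There are constants $B,C$ depending only on $S$ such that, for $\delta\ge C$, the scheme (6) has the following properties.*

1. *If $u\in BV$ and $\tilde u$ consists of the pixel means of $G*u$, then $J(\tilde u)\le(1+C\delta^{2-2k})\int|\nabla u|$.*
2. *If $u$ is constant on pixels, then $\int|\nabla(G*u)|\le(1+C\delta^{2-2k})J(u)$ and $\int|\nabla u|\le CJ(u)$.*

**Proof:** Put $\eta=\delta^{1-k}$, and regard $D_\theta$ as the difference operator $F\mapsto D_\theta F[\cdot]$. Expand it by Taylor's formula, writing $s\cdot\nabla=(\tau\cdot s)\partial_\tau+(\nu\cdot s)\partial_\nu$. By (5), every surviving term of order less than $k$ contains $\partial_\tau$. Hence
$$D_\theta=\partial_\tau\,a(\nabla)+\text{remainder},$$
where $a$ is a polynomial with $a(0)=1$. The remainder is a combination of $k$-th derivatives averaged over bounded translations.

Choose a polynomial $\tilde a$ such that $a\tilde a-1$ has only terms of degree at least $k-1$. With $G_1=a(\nabla)G$ and $G_2=\tilde a(\nabla)G$, we obtain

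$$D_\theta G=\partial_\tau G_1+\operatorname{div}V_1,\qquad \partial_\tau G=D_\theta G_2+\operatorname{div}V_2. \tag{7}$$

Here $V_1,V_2$ are combinations of averaged translates of derivatives of $G$ of order at least $k-1\ge1$. A bounded translate of an $i$-th derivative of $G$ is at most $C\delta^{-i}G$ in absolute value. Thus, uniformly in $\theta$ and for $i=1,2$,

$$|G_i-G|\le C\delta^{-1}G,\qquad\int G_i=1,\qquad|V_i|\le C\eta G,\qquad\int V_i=0.$$

The square of $\eta$ will come from the following observation. If $F$ is a probability density, $|V|\le bF$ and $\int V=0$, then for every real $\gamma$,

$$\int|\gamma F+V|\le|\gamma|+b\,\mathbf 1_{\{|\gamma|<b\}}. \tag{8}$$

Indeed, $\gamma F+V$ does not change sign when $|\gamma|\ge b$.

For part 1, write $\nabla u=p\,|\nabla u|$ with $|p|=1$. By (7), $j_0((G*u)[x])$ is at most

$$\Phi(x)=\int\frac14\int_0^{2\pi}\big|(G_1\tau+V_1)(x-y)\cdot p(y)\big|\,d\theta\ d|\nabla u|(y).$$

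For large $\delta$ we have $\Phi\ge\frac12G*|\nabla u|$. The distance from $(G*u)[x]$ to $\mathrm{Aff}$ is at most $C\delta^{-1}(G*|\nabla u|)(x)$. Hence $j((G*u)[x])\le\Phi(x)$ once $\delta$ is large compared with $B$.

The angles with $|\tau\cdot p|<C\eta$ have measure $O(\eta)$, so (8) gives $\int\Phi\le(1+C\eta^2)\int|\nabla u|$. Finally, $J(\tilde u)\le\int j((G*u)[x])\,dx$ by Jensen's inequality.

For part 2, recall that $S$ generates $\mathbf Z^2$. Each jump of $u$ across a pixel side is therefore a fixed finite sum of differences within nearby patterns. Since $j$ is a norm, this gives $\int|\nabla u|\le CJ(u)$. Using the same decomposition of the jumps in (7), we find

$$\partial_\tau(G*u)(y)=\sum_x\Big\{(G_2*\square)(y-x)\,D_\theta u[x]+V_3(y-x)\,u[x]\Big\}.$$

Here $V_3$ takes values in the linear forms on patterns, $\int V_3=0$, and $|V_3|\le C\eta\,G_2*\square$. Take absolute values, integrate in $y$ and $\theta$, and use (8). The contribution of a pattern $P$ to $\int|\nabla(G*u)|$ is at most

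$$j_0(P)+C\eta\|P\|\cdot\big|\{\theta:|D_\theta P|<C\eta\|P\|\}\big|. \tag{9}$$

Suppose that $\operatorname{dist}(P,\mathrm{Aff})\le c_0\|P\|$, with $c_0$ small. Then $\theta\mapsto D_\theta P$ is a small $C^1$ perturbation of a sinusoid of amplitude comparable to $\|P\|$. The set in (9) has measure $O(\eta)$, and (9) is at most $(1+C\eta^2)j(P)$.

For all other patterns, (9) is at most $C\|P\|\le Bc_0\|P\|\le j(P)$, provided $B$ is large. □

**Theorem 1** *Let $S$ have degree $k$, let $\alpha$ be given by (1), and let $\lambda>0$. For small $h$, the scheme (6) satisfies*
$$|m_h(g)-m(g)|\le C(S,\lambda)\,h^\alpha\qquad\text{whenever }|g|\le\lambda.$$

**Proof:** Comparison with $u=0$ shows that the regularization term of either minimizer is at most $\lambda n$. Apply the corresponding operation of Proposition 2. It preserves the constraint $0\le u\le1$ and moves $u$ by at most $C\delta\lambda n$ in $L^1$. We obtain a competitor for the other problem whose energy is larger by at most
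$$C\lambda^2\delta+C\lambda n\delta^{2-2k}.$$
Take $\delta=n^{1/(2k-1)}$ and divide by $n$. □

Together with (2), this proof gives a version of the algorithm of [9] with an error bound.

**Corollary 1** *Given $|g|\le\lambda$, proceed as follows:*

1. *Find a minimizer $u$ of the discrete problem for the scheme (6).*
2. *Convolve it with $G$, at a width of $\delta=h^{-1/(2k-1)}$ pixels.*
3. *Let $\Sigma=\{G*u>\mu\}$, with $\mu$ uniformly distributed in $(0,1)$.*

*For small $h$, the expected value of $E(\mathbf 1_\Sigma)$ is at most $m(g)+C(S,\lambda)h^\alpha$.*

## 4 The Order Barrier

The lower bound comes from two conflicting requirements. An accurate scheme must assign nearly minimal energy to a narrow edge. By convexity, it is then almost linear on mixtures of translates of that edge. But an accurate scheme must also charge for bending the edge, and a finite stencil has only a limited ability to tell bending from mixing.

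Fix a scheme of type $(S,d,W)$. We allow $d>0$ until Theorem 2, since Section 5 uses the same preparation. Put
$$K=n\operatorname{err}(j)+1.$$
Constants $c,C$ depend only on $S,d,W$, while $c_\lambda,C_\lambda$ may also depend on $\lambda$. We assume that $\lambda$ is large in terms of $S,d,W$, and then that $n$ is large.

For any integrable $X=(u,v)$ on the torus, let
$$\mathcal J(X)=\int j(X[x])\,dx.$$
When $X$ is constant on pixels, this is the sum in the definition of $J$.

We first show that accuracy on black and white images gives information about gray functions.

**Claim 1** *Let $0\le u\le1$, and let $z$ be a Lipschitz vector field with $|z|\le1$ and $|\operatorname{div}z|\le\Lambda$. Then*
$$\mathcal J(X)\ge\int(u*\square)\operatorname{div}z\,dx-C_\lambda K.$$

**Proof:** Let $p\in[0,1]$ be the pixel means of $(1+\Lambda^{-1}\operatorname{div}z)/2$. We halftone $p$ row by row. With $\omega$ uniform in $[0,1]$, put the $i$-th pixel of a row in $\Omega$ if
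$$\lfloor\omega+p_1+\dots+p_i\rfloor>\lfloor\omega+p_1+\dots+p_{i-1}\rfloor.$$
Then $\mathbf 1_\Omega$ has expectation $p$. The partial sums of $\mathbf 1_\Omega-p$ along rows are at most $1$ in absolute value.

The function $g_\Omega+\operatorname{div}z$ is the sum of $2\Lambda(p-\mathbf 1_\Omega)$ and a function that is bounded by $2\Lambda$ and has mean zero on each pixel. Integrate the first term by parts along horizontal lines, and apply the Poincaré inequality on pixels to the second. For every set $\Sigma$, this gives
$$\Big|\int_\Sigma(g_\Omega+\operatorname{div}z)\Big|\le C\Lambda(\operatorname{Per}(\Sigma)+n).$$
A minimizing set for $g_\Omega$ satisfies $\int_\Sigma\operatorname{div}z\le\operatorname{Per}(\Sigma)\le\lambda n$. Hence $m(g_\Omega)\ge-C_\lambda$, and so $m_h(g_\Omega)\ge-C_\lambda K$.

If $X$ is constant on pixels, it follows that $\mathcal J(X)+\int g_\Omega u\ge-C_\lambda K$. Taking expectations yields
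$$\mathcal J(X)\ge\int u\operatorname{div}z-C_\lambda K.$$
For general $X$, apply this to the samples of $X(\cdot+a)$ on $\mathbf Z^2$ and the field $z(\cdot+a)$. Then average over $a$ in a pixel. □

**Edges and waves.** Fix a direction, and use the coordinates $t=\tau\cdot x$ and $y=\nu\cdot x$. Let $H$ be the Heaviside function. An *edge profile* is a function $\mathcal X(y)=(U(y),v(y))$ with $\mathcal X-H\in L^1(\mathbf R)$. Its pattern at $y$ is $\mathcal X[y]=(\mathcal X(y+\nu\cdot s))_s$. Set

$$\mathcal E(\mathcal X)=\int j(\mathcal X[y])\,dy,\qquad e(\nu)=\inf_{\mathcal X}\Big\{\mathcal E(\mathcal X)+\frac1n\|\mathcal X-H\|_1\Big\}.$$

We compare $e(\nu)$ with the energy of a linear ramp that carries a plane wave. For $\bar v\in\mathbf R^d$, $Y=(Y_0,Y')\in\mathbf C\times\mathbf C^d$ and $0<|\xi|\le1$, put

$$L(\xi)Y=(e^{i\xi\cdot s}Y)_{s\in S},\qquad \mathcal M=\frac1{2\pi}\int_0^{2\pi}j\Big((\ell_\theta,\bar v)+\operatorname{Re}\big(e^{i\varphi}L(\xi)Y\big)\Big)\,d\varphi.$$

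**Proposition 3** *Suppose that $|Y_0|\le n/50$, $0\le\beta\le1$ and $\beta|\tau\cdot\xi|\le\lambda/(2n)$. Let $A=|\bar v|+|Y_0|+|Y'|/|\xi|$. Then*

$$\mathcal M\ge e(\nu)+c\beta|\tau\cdot\xi||Y_0|-C\beta^2-\frac{CA}{n}-\frac{C_\lambda K}{n}. \tag{10}$$

**Proof:** *Step 1: nested shapes.* Let $\rho$ be the distance to the segment $\{y=0,\ |t|\le n/8\}$. Let $T_r=\{\rho<r\}$ for $n/8\le r\le n/4$. Define $z_0$ by multiplying $\nabla\rho$ by a smooth cutoff in $\rho/n$ that equals $1$ on $[1/8,1/4]$ and is supported in $[1/10,1/3]$. Then
$$|z_0|\le1,\qquad|\operatorname{div}z_0|\le C/n,\qquad\int_{T_r}\operatorname{div}z_0=\operatorname{Per}(T_r).$$

Rounding $T_r$ to a union of pixels changes it by a set of area $O(n)$. The definition of the error therefore provides $X_r=(u_r,v_r)$, with $0\le u_r\le1$, such that

$$\mathcal J(X_r)+\Lambda\|u_r-\mathbf 1_{T_r}\|_1\le\operatorname{Per}(T_r)+C_\lambda K. \tag{11}$$

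There are only finitely many rounded sets, so $X_r$ can be chosen measurably in $r$. Claim 1 with the field $z_0$ gives
$$\mathcal J(X_r)\ge\operatorname{Per}(T_r)-\frac Cn\|u_r-\mathbf 1_{T_r}\|_1-C_\lambda K.$$
Since $\lambda$ is large, these two inequalities bound $\|u_r-\mathbf 1_{T_r}\|_1$. Bounding $v_r$ by (3), we obtain

$$\|X_r-\mathbf 1_{T_r}\|_1\le C_\lambda Kn. \tag{12}$$

*Step 2: the energy along a straight side.* Let
$$Q=\{|t|<n/10,\ -0.22n<y<-0.15n\}.$$
In $Q$ we have $T_r=\{y>-r\}$ and $z_0=-\nu$. Let $\chi$ be a fixed nonzero smooth function of $(t/n,y/n)$, with values in $[0,1]$ and compact support in $Q$. Put $a_r=\int\chi(t,-r)\,dt$. We claim that

$$\int\chi(x)\,j(X_r[x])\,dx\ge a_re(\nu)-C_\lambda K. \tag{13}$$

This is clear if $a_r=0$. Otherwise, move the origin of $y$ to the side of $T_r$. Put $Z=X_r-\mathbf 1_{T_r}$, and consider the profile $\mathcal X=H+a_r^{-1}\int\chi Z\,dt$. We have
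$$a_r\mathcal X[y]=\int\big\{\chi(t,0)H[y]+(\chi Z)[x]\big\}\,dt.$$
The pattern $H[y]$ vanishes for $|y|>C$, and $|\nabla\chi|\le C/n$. The integrand therefore differs from $\chi(x)X_r[x]$ by at most $C+C\|Z\|_1/n$ in $L^1(dx)$. Subadditivity of $j$ and (12) give
$$a_r\mathcal E(\mathcal X)\le\int\chi\,j(X_r[x])\,dx+C_\lambda K.$$
Also $a_r\|\mathcal X-H\|_1/n\le C_\lambda K$. This proves (13).

*Step 3: inserting the wave.* Let $\bar X,w,\bar p,\bar a$ be the averages over $r$ of $X_r,\mathbf 1_{T_r},\operatorname{Per}(T_r),a_r$, respectively. Then $\bar p\le Cn$, and $\bar a=(8/n)\int\chi$ is a fixed multiple of $n$. In $Q$ we have $w=2+8y/n\in[0.24,0.8]$. Define

$$X^*=w+\frac8n\Big\{(0,\bar v)+\operatorname{Re}(Ye^{i\xi\cdot x})\Big\},\qquad X=\chi X^*+(1-\chi)\bar X.$$

The first component $u$ of $X$ lies in $[0,1]$. Convexity and the Lipschitz bound on $j$ give
$$\mathcal J(X)\le\int\chi\,j(X^*[x])+\int(1-\chi)\,j(\bar X[x])+\frac Cn\|X^*-\bar X\|_{L^1(Q)}.$$
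The last term is at most $CA+C_\lambda K$, by (12). The second is at most $\bar p-\bar a\,e(\nu)+C_\lambda K$, by convexity, (11) and (13).

In the first term, $j(X^*[x])=(8/n)F(\xi\cdot x)$, where $F$ is $2\pi$-periodic with mean $\mathcal M$ and oscillation at most $CA|\xi|$. Integrating $F-\mathcal M$ by parts in the direction $\xi$ shows that this term is $\bar a\mathcal M+O(A)$. Thus

$$\mathcal J(X)\le\bar p+\bar a\,(\mathcal M-e(\nu))+CA+C_\lambda K. \tag{14}$$

*Step 4: detecting the wave.* Write $Y_0=|Y_0|e^{i\varphi_0}$, and set
$$z_1=\operatorname{sign}(\tau\cdot\xi)\,\beta\chi\sin(\xi\cdot x+\varphi_0)\,\tau,\qquad z=\frac{z_0+z_1}{\sqrt{1+\beta^2}}.$$
Since $z_1\perp z_0$ and $\lambda$ is large, $z$ is admissible in Claim 1.

Up to an error of $L^1$ norm at most $C_\lambda Kn$, the function $u*\square$ equals $w+w_1$, where
$$w_1=\frac8n\,\widehat\square(\xi)\,|Y_0|\,\chi\cos(\xi\cdot x+\varphi_0)$$
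and the Fourier multiplier $\widehat\square(\xi)$ lies in $[1/2,1]$.

We have $\int w\operatorname{div}z_0=\bar p$. The integrals $\int w\operatorname{div}z_1$ and $\int w_1\operatorname{div}z_0$ vanish, because $\nabla w\perp z_1$ and $z_0$ is constant in $Q$. Finally,
$$\int\chi^2\cos^2(\xi\cdot x+\varphi_0)=\frac12\int\chi^2+O(n/|\xi|),$$
and the term containing $\partial_\tau\chi$ contributes $O(A)$ to $\int w_1\operatorname{div}z_1$. Hence
$$\int w_1\operatorname{div}z_1\ge cn\beta|\tau\cdot\xi||Y_0|-CA.$$
Claim 1 now yields
$$\mathcal J(X)\ge\bar p-Cn\beta^2+cn\beta|\tau\cdot\xi||Y_0|-CA-C_\lambda K.$$
Compare this with (14) and divide by $\bar a$. □

**Mixtures of an edge.** For each direction, fix a profile $\mathcal X=(U,v)$ that comes within $1/n$ of the infimum $e(\nu)$. Since $e(\nu)\le\mathcal E(H)\le C$, condition (3) gives $\|v\|_1\le C$. Put $\bar v=\int v$.

For a bounded function $\psi$ on $\mathbf R$, let
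$$\Pi\psi=\int\psi(y)\,\mathcal X[y]\,dy.$$
Then $\Pi1=(\ell_\theta,\bar v)$. For real $\psi$ with $|\psi|\le1$, subadditivity gives

$$j(\Pi1+\Pi\psi)\le\mathcal E(\mathcal X)+\int\psi(y)\,j(\mathcal X[y])\,dy. \tag{15}$$

Taking $\psi=0$ here, and $Y=0$, $\beta=0$ in (10), we find that $\mathcal E(\mathcal X)\ge e(\nu)-C_\lambda K/n$. By the choice of $\mathcal X$, the edge is therefore narrow:

$$\|U-H\|_1\le\delta,\qquad\text{where from now on }\delta=C_\lambda K\ge1. \tag{16}$$

With the convention $\hat F(\omega)=\int Fe^{-i\omega y}\,dy$, direct integration gives

$$\Pi(e^{-i\omega y})=L(\omega\nu)Y,\qquad Y_0=\frac1{i\omega}+\widehat{U-H}(\omega),\qquad Y'=\hat v(\omega). \tag{17}$$

By (16), we have $\frac12\le|\omega Y_0|\le\frac32$ whenever $0<|\omega|\le1/(2\delta)$.

**Theorem 2** *Let $S$ have degree $k$, and let $W>0$. There is $\lambda_0(S,W)$ such that, for each $\lambda\ge\lambda_0$ and all sufficiently small $h$, every plain scheme of type $(S,0,W)$ satisfies*
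$$\operatorname{err}(j)\ge c(S,W,\lambda)\,h^{(2k-2)/(2k-1)}.$$

**Proof:** Suppose that $K\le c_*n^{1/(2k-1)}$. We derive a contradiction when $c_*$ is small and $n$ is large. Put $\eta=A_\lambda\sqrt{K/n}$, where $A_\lambda$ is a large constant. Then $\eta\to0$ as $n\to\infty$, and

$$\delta^{k-1}\eta\le C_\lambda\,c_*^{\,k-1/2}. \tag{18}$$

*Step 1: tilting costs energy.* In Proposition 3, take
$$\xi=\frac{\lambda}{2n\eta}\,\tau,\qquad Y_0=\frac{2n\eta^2}{\lambda},\qquad\beta=c'\eta,$$
with a small constant $c'$. We obtain
$$\mathcal M\ge e(\nu)+\big(cc'-Cc'^2-C/\lambda\big)\eta^2-C_\lambda K/n.$$
The pattern of this wave is $-\eta\sin\varphi\;t_\theta+O(\lambda/n)$. By convexity, $\mathcal M$ is at most the mean of the two numbers $j(\ell_\theta\pm\eta t_\theta)$, plus $C_\lambda/n$.

Choose $c'$, then $\lambda_0$, then $A_\lambda$, and recall that $\mathcal E(\mathcal X)\le e(\nu)+1/n$. For some $c_1>0$ and every $\theta$, we get

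$$j(\ell_\theta+\eta t_\theta)+j(\ell_\theta-\eta t_\theta)\ge2\mathcal E(\mathcal X)+c_1\eta^2. \tag{19}$$

*Step 2: subgradients.* Let $\zeta_\pm$ be any subgradients of $j$ at $\ell_\theta\pm\eta t_\theta$. By homogeneity, these are linear forms that lie below $j$ and agree with it at those points. Put
$$\Delta=\zeta_+-\zeta_-,\qquad q=\Delta(t_\theta),\qquad\gamma_\pm=\mathcal E(\mathcal X)-\zeta_\pm(\ell_\theta).$$
Applying (15) to $\psi$ and to $-\psi$ gives
$$\Big|\zeta_\pm(\Pi\psi)-\int\psi\,j(\mathcal X[y])\,dy\Big|\le\gamma_\pm\qquad(|\psi|\le1).$$
In particular $\gamma_\pm\ge0$. Inequality (19) says that $\eta q\ge\gamma_++\gamma_-+c_1\eta^2$. Consequently

$$q\ge c_1\eta,\qquad|\Delta(\Pi\psi)|\le\eta q\quad(|\psi|\le1). \tag{20}$$

*Step 3: polynomials are mixtures.* Apply (20) to the real and imaginary parts of (17). Since $\Delta$ vanishes on constants, we obtain

$$|\Delta(e^{i\omega\ell_\theta})|\le C\eta q/\delta\qquad\text{for }|\omega|\le1/(2\delta). \tag{21}$$

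Let $\omega_0=1/(C_S\delta)$. Here $C_S$ is so large that $|S|\omega_0\le1/(2\delta)$ and $|\omega_0\ell_\theta|\le1/2$ on $S$. With $\sigma=\sin(\omega_0\ell_\theta)$, we have
$$\ell_\theta^{\,i}=\omega_0^{-i}(\arcsin\sigma)^i.$$
For $i\le k$, interpolate $\arcsin^i$ at the distinct values of $\sigma$. By Newton's formula, the interpolant has degree less than $|S|$ and coefficients bounded by $C$.

Thus, on $S$, the function $\ell_\theta^{\,i}$ is a combination of the exponentials in (21), with coefficients of total modulus at most $C\delta^i$. It follows that

$$|\Delta(\ell_\theta^{\,i})|\le C\delta^{k-1}\eta\,q\qquad(0\le i\le k). \tag{22}$$

*Step 4: rotating the edge.* By Proposition 1, we can write $r_k(\theta)=(\theta-\theta_*)\tilde r(\theta)$ with $\tilde r$ analytic, possibly identically zero. Fix $b_1>0$ so that all angles in $(\theta_*,\theta_*+b_1]$ are generic. Let $b\in(0,b_1)$ be a small constant, to be chosen below.

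On $I=[\theta_*+b,\theta_*+b_1]$, the vector $t_\theta-r_k(\theta)$ is a polynomial of degree at most $k$ in $\ell_\theta$. Its coefficients are bounded in terms of $S$ and $b$. If $c_*$ is small enough in terms of $b$, then (18), (20) and (22) imply

$$\Delta(r_k(\theta))\ge q/2\ge c_1\eta/2\qquad(\theta\in I). \tag{23}$$

Let $\eta'=\arctan\eta$. Then $\ell_\theta\pm\eta t_\theta$ is a positive multiple of $\ell_{\theta\pm\eta'}$. Put $\theta_i=\theta_*+b+2i\eta'$ for $i\ge0$, and choose a subgradient $\zeta_i$ of $j$ at $\ell_{\theta_i-\eta'}$. At the angle $\theta_i$ we may then take $\Delta=\zeta_{i+1}-\zeta_i$. Dividing (23) by $\theta_i-\theta_*$ and summing over $\theta_i\in I$ gives

$$\sum_i(\zeta_{i+1}-\zeta_i)\big(\tilde r(\theta_i)\big)\ge\sum_i\frac{c_1\eta}{2(\theta_i-\theta_*)}\ge\frac{c_1}4\log\frac{b_1}{b}.$$

The forms $\zeta_i$ have norm at most $W$, and $\tilde r$ is smooth on $[\theta_*,\theta_*+b_1]$. Summation by parts therefore bounds the left side by a constant independent of $b$. Choosing first $b$ and then $c_*$ small enough gives a contradiction.

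Hence $n\operatorname{err}(j)+1>c_*n^{1/(2k-1)}$ for large $n$, which proves the theorem. □

**Corollary 2** *On the periodic square and for large fixed $\lambda$, the scheme (6) has error of exact order $h^\alpha$. In particular, the forward difference discretization of [9], without regularization and with the constraint $0\le u\le1$ imposed exactly, has error of exact order $h^{2/3}$.*

## 5 Schemes with Auxiliary Variables

Several discretizations are defined by constraints on a dual field. Their primal forms involve auxiliary variables, so Theorem 2 does not apply. We show instead that an overly accurate scheme would admit a wave that bends the level lines of a ramp at no cost. The following consequence of Proposition 3 limits such waves.

**Claim 2** *Let $0<b<1$, and let $\lambda$ be large in terms of $S,d,W,b$. Suppose that $n^{-1/2}\le\kappa\le1/3$, and that some wave satisfies $\mathcal M\le e(\nu)+1/n$ and*
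$$\kappa\le|\xi|\le3\kappa,\qquad b\le\kappa|Y_0|\le1,\qquad|\bar v|,|Y'|\le1/b,\qquad(\tau\cdot\xi)^2\ge\lambda\kappa/n.$$
*Then $K\ge c_\lambda/\kappa$ for large $n$.*

**Proof:** Take $\beta=c'\lambda/(n|\tau\cdot\xi|)$ with $c'\le1/2$. Then $\beta^2\le c'^2\lambda/(n\kappa)\le1$ and $A\le3/(b\kappa)$. Inequality (10) becomes
$$\frac{C_\lambda K+1}{n}\ge\frac1{n\kappa}\Big\{\lambda\,(cc'b-Cc'^2)-\frac Cb\Big\}.$$
For small $c'$ and large $\lambda$, the expression in braces is at least $1$. □

**Theorem 3** *For every stencil $S$ and every $d$, there is $\gamma=\gamma(S,d)>0$ with the following property. If $\lambda\ge\lambda_0(S,d,W)$ and $h$ is sufficiently small, then every scheme of type $(S,d,W)$ satisfies*
$$\operatorname{err}(j)\ge c(S,d,W,\lambda)\,h^{1-\gamma}.$$

**Proof:** Fix $\nu$ with slope $\sqrt2$. Let $\kappa$ be a small number, to be chosen at the end, and suppose for now that $\kappa\le1/(4\delta)$.

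*Step 1: a linear system.* The set
$$\mathcal N=\{\Pi\psi:\ \psi\text{ complex valued},\ |\psi|\le1\}$$
is compact and absolutely convex in the complexified space of patterns. There is a linear map $T$ with $T(\mathbf B)\subset\mathcal N\subset C\,T(\mathbf B)$, where $\mathbf B$ is a Euclidean unit ball of dimension $N=\dim\operatorname{span}\mathcal N$. Indeed, choose $N$ elements of $\mathcal N$ whose determinant has maximal modulus, and divide them by $\sqrt N$ to get the columns of $T$.

Write the equation $L(\xi)Y=Ta$ as
$$\mathcal A(\xi)\,(\kappa Y_0,Y',a)=0.$$
The matrix $\mathcal A$ has bounded size, and its entries are trigonometric polynomials with frequencies in $S$. Let $\phi(\xi)$ be the largest modulus of the first coordinate of a vector of norm at most $1$ in $\ker\mathcal A(\xi)$. By (17) and the bound $\|v\|_1\le C$,

$$\phi(\omega\nu)\ge c\qquad(\kappa\le\omega\le2\kappa). \tag{24}$$

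*Step 2: leaving the line $\mathbf R\nu$.* Let $r$ be the maximal rank of $\mathcal A(\xi)$. Let $F(\xi)$ be the sum of the squared moduli of its $r\times r$ minors. Let $F_1(\xi)\le F(\xi)$ be the same sum over the minors that avoid the first column. Wherever $F>0$,
$$\phi^2=F_1/F.$$
This is the Gram determinant formula for the distance from the first basis vector to the span of $r$ independent rows, expanded by Cauchy–Binet and summed over the choices of rows.

The frequencies of $F$ and $F_1$ lie in a finite subset of $\mathbf Z^2$ that depends only on $S$ and $d$. Let $p\ge2$ be its cardinality. Since $\nu$ has irrational slope, these frequencies have distinct scalar products with $\nu$. By the Vandermonde determinant, the first $p$ Taylor coefficients of $\omega\mapsto F(\omega\nu)$ at $0$ have norm at least $c\|F\|_\infty$.

The Taylor polynomial therefore has modulus at least $c\kappa^{p-1}\|F\|_\infty$ somewhere on $[\kappa,2\kappa]$, while the remainder is at most $C\kappa^p\|F\|_\infty$. For small $\kappa$ we get a point $\omega\in[\kappa,2\kappa]$ with
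$$F(\omega\nu)\ge c\kappa^{p-1}\|F\|_\infty.$$
By (24), $F_1(\omega\nu)\ge cF(\omega\nu)$. The gradients of $F$ and $F_1$ are bounded by $C\|F\|_\infty$. So, for small $\kappa$, we still have $F>0$ and $\phi\ge c$ at
$$\xi=\omega\nu+\kappa^p\tau.$$

*Step 3: the wave is free.* We have found $Y$ and $\psi$ such that
$$L(\xi)Y=\Pi\psi,\qquad|\psi|\le1,\qquad c\le\kappa|Y_0|\le1,\qquad|Y'|\le1.$$
Apply (15) to $\operatorname{Re}(e^{i\varphi}\psi)$ and average over $\varphi$. This gives $\mathcal M\le\mathcal E(\mathcal X)\le e(\nu)+1/n$.

Now choose $\kappa=(\lambda/n)^{1/(2p-1)}$. Claim 2 applies with a constant $b$ independent of $\lambda$, and gives $K\ge c_\lambda/\kappa$. If our assumption $\kappa\le1/(4\delta)$ fails, the same bound follows from (16). The theorem follows with $\gamma=1/(2p-1)$. □

**Two dual schemes.** Let $\nabla_hu$ consist of the differences of $u$ across pixel sides. Consider
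$$J(u)=\sup\big\{\langle p,\nabla_hu\rangle:\ |F_ip|\le1\text{ everywhere, for all }i\big\},$$
where $p$ has one value on each pixel side.

- In the *Raviart–Thomas* scheme [3], the four vectors $F_ip$ pair the value on a vertical side of a pixel with the value on a horizontal side.
- In *Condat's* scheme [10], the three vectors $F_ip$ are the bilinear interpolations of $p$ at the midpoints of vertical sides, at the midpoints of horizontal sides, and at pixel centers.

In both cases the constraints imply that every value of $p$ lies in $[-1,1]$. Adding this redundant constraint and dualizing shows that $J$ comes from the local formula

$$j=\sum_i|v_i|+\Big|\nabla_hu-\sum_iF_i^*v_i\Big|_{\ell^1},\qquad v_i\in\mathbf R^2, \tag{25}$$

which satisfies (3).

**Corollary 3** *For large fixed $\lambda$ and small $h$, the error is at least $c_\lambda h^{2/3}$ for the Raviart–Thomas scheme, and at least $c_\lambda h^{4/5}$ for Condat's scheme.*

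**Proof:** Let $\nu=(1,1)/\sqrt2$. Since
$$j(\ell_\theta,\bar v)=\sum|\bar v_i|+\Big|\nu-\sum\bar v_i\Big|_{\ell^1}\ge1$$
for every $\bar v$, subadditivity gives $e(\nu)\ge1$.

Take $u=\nu\cdot x+\operatorname{Re}(Y_0e^{i\xi\cdot x})$. For two of the indices, which we label $i=1,2$, take
$$v_i=\nu\Big(\frac12+\operatorname{Re}(a_ie^{i\xi\cdot x})\Big),$$
and set the other $v_i$ to zero. If $|a_1|,|a_2|\le1/2$ and the second term of (25) vanishes, then $\mathcal M=1$.

For the Raviart–Thomas scheme, use the pairs of sides (right, top) and (left, top). The second term vanishes if
$$a_1+a_2e^{i\xi_1}=\sqrt2\,Y_0(e^{i\xi_1}-1),\qquad a_1+a_2=\sqrt2\,Y_0(e^{i\xi_2}-1).$$
For $\xi=(\kappa,\kappa+\kappa^2)$, the solution is $O(\kappa|Y_0|)$.

For Condat's scheme, use the two families of side midpoints, and evaluate the phase of $v_i$ at those midpoints. With $\sigma=\cos(\xi_1/2)\cos(\xi_2/2)$, the equations are
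$$a_1+\sigma a_2=2\sqrt2\,iY_0\sin(\xi_1/2),\qquad\sigma a_1+a_2=2\sqrt2\,iY_0\sin(\xi_2/2).$$
For $\xi=(\kappa,\kappa+\kappa^3)$, the number $1-\sigma$ is comparable to $\kappa^2$. Adding and subtracting the equations shows that the solution is again $O(\kappa|Y_0|)$.

In both cases, take $Y_0=b/\kappa$ with a small absolute constant $b$. Claim 2 applies with $\kappa=(2\lambda/n)^{1/3}$ in the first case and $\kappa=(2\lambda/n)^{1/5}$ in the second. □

**Remark:** The test field $z$ in these arguments has bounded divergence, but its Lipschitz constant on the unit torus grows as $h\to0$. There is thus no conflict with the conditional estimates of [3, 7]. Corollary 3 shows that, for the binary model, no first order estimate for these two schemes can hold uniformly over images.

All our lower bounds concern the minimal energy, and the worst image may depend on $h$. We do not claim that the exponents in Theorem 3 and Corollary 3 are sharp. Formulas that vary from pixel to pixel, adaptive meshes, and stencils that grow as $h\to0$ are not covered.
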